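# Conditional Lower Bounds on the Time Needed to Test the Equality of Two High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap maximum tests for the equality of two covariance matrices adapt to arbitrary dependence among the $p$ coordinates. This paper derives computational limits on such adaptation from worst-case complexity hypotheses. The first result concerns off-diagonal entries, $n=p^{o(1)}$ observations per sample, and a class of bounded distributions in which one entry may be noisier than the rest. There the maximum test attains the optimal separation in $O(np^2)$ operations. Under the randomized strong exponential time hypothesis, every test running in time $O(p^{2-\delta})$ loses a factor of order $\sqrt{\delta\log p}$. The second result concerns Gaussian data with $p\lesssim n\le p^{O(1)}$, a class of ill-conditioned covariance matrices, and rank one differences in which a fixed fraction of the coordinates enter with equal magnitude. There the optimal separation is of order $n^{-1/2}$, and attaining it in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, the best separation attainable in time $2^{cp}$ is of the exact order $\sqrt{p/n}$. Both lower bounds apply to arbitrary tests of the exact null hypothesis.

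*Keywords:* Multiplier bootstrap, Minimax testing, Statistical-computational gap, Exponential time hypothesis.

*2020 MSC:* Primary 62H15, Secondary 68Q17

## 1. Introduction

Tests for the equality of two covariance matrices in fixed dimension are treated in Anderson [3]. In high dimension, Li and Chen [20] used the Frobenius norm of the difference, while Cai, Liu and Xia [9] and Chang et al. [12] used its largest standardized entry. Chakraborty, Karmakar and Koul [11] calibrated the largest unstandardized entry by a jackknife multiplier bootstrap. Their test needs no assumption on the correlations, and its critical value adapts to the joint law of the entries. Their simulations use strongly correlated coordinates and sparse rank one differences.

Two questions arise from that work. The test inspects all pairs of coordinates, which is costly when $p$ is ultra-high. Can a subquadratic test be as powerful? Also, correlation can make sparse signals easier to detect, as Kotekal and Gao [19] showed for means under equicorrelation. Can an efficient test exploit every correlation structure optimally?

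Known computational lower bounds do not answer these questions. Those for sparse principal components assume that an average-case problem is hard (Berthet and Rigollet [6]), and others concern restricted classes of algorithms (Choi, Patil and Rinaldo [13]). The lattice-based bounds of Bruna et al. [8] concern Gaussian mixtures. The NP-hardness result of Zhang, Wainwright and Jordan [26] requires the algorithm to output a sparse vector. Abboud, Rubinstein and Williams [2] showed that approximating a largest inner product is hard on worst-case data. A test, however, returns one bit and has to be correct only on random samples. Its level is constrained only when the two matrices are exactly equal. For related barriers in learning theory, see Applebaum, Barak and Xiao [4].

This paper gives conditional negative answers to both questions.

- For off-diagonal entries, subquadratic tests lose a factor of order $\log p$ in sample size on a class where the bootstrap test is rate optimal (Theorem 3.1).
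- For Gaussian rank one alternatives over a class of ill-conditioned covariance matrices, subexponential tests lose a factor of order $p$ in sample size. Roy's largest root test shows that this factor is exact (Theorem 4.1 and Corollary 4.1).

To our knowledge, these are the first gaps in covariance testing derived from NP-hardness or the exponential time hypotheses.

The proofs encode a hard search problem in the null distribution, so that the least favorable alternative is determined by the unknown solution. This alternative cannot be sampled without knowing the solution. We show that any test with power against it nevertheless reveals the solution through its behavior on data that can be sampled. The closest earlier work is that of Blanc, Koch, Strassle and Tan [7]. They obtained time-sample tradeoffs for specially constructed PAC learning problems from NP-hardness, by enumerating the labels of a small sample.

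Section 2 fixes the notation and the complexity hypotheses. Sections 3 and 4 state the lower bounds. Section 5 gives a fast approximation of the bootstrap critical value when the diagonal is retained. Section 6 discusses limitations, Section 7 contains auxiliary lemmas, and the Appendix contains the main proofs.

## 2. Notation

We observe independent samples $X_1,\dots,X_n$ from $F_1$ and $Y_1,\dots,Y_n$ from $F_2$. Their covariance matrices are $\Sigma_1,\Sigma_2$, and their sample covariance matrices are $\hat\Sigma_1,\hat\Sigma_2$. The null hypothesis is $H_0:\Sigma_1=\Sigma_2$. Write $\|A\|_{\rm off}:=\max_{i<j}|A_{ij}|$ and $L:=\lceil\log p\rceil$.

Fix $\alpha,\beta>0$ with $g:=1-\alpha-\beta>0$. The constants $c,C$, and those in $\lesssim$, may depend on $\alpha,\beta$. Throughout, $p$ is large.

A *test* is a randomized algorithm that reads the binary digits of the observations and outputs 0 or 1. Its running time is taken in the worst case. A statement that no test has a given property means that none has it for all large $p$. Upper bounds on time count arithmetic operations. The complexity hypotheses are the following.

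(a) For every $\delta>0$ there is a $C_1$ such that no randomized algorithm decides, in time $O(N^{2-\delta})$, whether two lists of $N$ vectors in $\{0,1\}^{\lceil C_1\log N\rceil}$ contain an orthogonal pair, one vector from each list.

(b) For some $c>0$, no randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$.

Hypothesis (a) is the orthogonal vectors hypothesis. It follows from the randomized strong exponential time hypothesis (Williams [25]). Hypothesis (b) is the randomized exponential time hypothesis.

## 3. Tests based on the largest entry

For a random vector $X$ in $[-1,1]^p$ with mean $\mu$, let $Z_{ij}:=(X_i-\mu_i)(X_j-\mu_j)$. Let $\mathcal P_\sigma$ be the class of laws such that

$$\operatorname{Var}(Z_{ij})\ge\frac{\sigma^2}{2L}\quad\text{and}\quad\mathbb EZ_{ij}^2\le\sigma^2\qquad\text{for all }i<j,$$

and $\mathbb EZ_{ij}^2\le\sigma^2/L$ for all but at most one pair $i<j$. Thus one entry, at an unknown location, may be noisier than the others. The regime is as follows.

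(c) The integer $n=n(p)$ and the rational number $\sigma^2=\sigma^2(p)$ are computable in time $p^{o(1)}$, and

$$n=p^{o(1)},\qquad n\sigma^2\ge L^2,\qquad\sigma^2\le\exp\{-(\log\log p)^4\}.$$

For example, take $\sigma^2$ of the order of this upper bound and $n$ of order $\sigma^{-8}$. Then $p$ exceeds every power of $n$.

A test *separates at* $\varepsilon$ if the following holds for all $F_1,F_2\in\mathcal P_\sigma$. It rejects with probability at most $\alpha$ when $\Sigma_1=\Sigma_2$, and with probability at least $1-\beta$ when $\|\Sigma_1-\Sigma_2\|_{\rm off}\ge\varepsilon$.

**Theorem 3.1.** *Assume* (c).

(i) *For a suitable $C$, the test that rejects when $\|\hat\Sigma_1-\hat\Sigma_2\|_{\rm off}>C\sigma/\sqrt n$ uses $O(np^2)$ operations and separates at $2C\sigma/\sqrt n$. For a suitable $c>0$, no test separates at $c\sigma/\sqrt n$.*

(ii) *Assume also* (a), *and let $0<\delta<1$. Then no test with running time $O(p^{2-\delta})$ separates at*

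$$\frac\sigma4\sqrt{\frac{\delta\log p}{n}}.$$

**Remark 1.** The test of [11], restricted to the off-diagonal entries, has the power in (i) without knowledge of $\sigma$. Indeed, its critical value $c_B(\alpha)$ is $O(\sigma)$ with probability tending to one, as shown in the Appendix. If $n\sigma^6/L^{10}\to\infty$, the kernel multiplied by $\sqrt L/\sigma$ satisfies the conditions of Corollary 4.1 of [11] on these entries, which gives asymptotic level $\alpha$.

A Bonferroni bound based on the largest variance gives separation of order $\sigma\sqrt{\log p/n}$. Part (ii) therefore says that a subquadratic test cannot guarantee any improvement in rate over Bonferroni on this class.

**Remark 2.** The subquadratic algorithms of Valiant [22] and Karppa, Kaski and Kohonen [17] find large correlations when the signal exceeds the background level by a polynomial factor. That is a much stronger signal than the one in Theorem 3.1.

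## 4. Tests against rank one alternatives

In this section both populations are Gaussian, with unknown means and nonsingular covariance matrices. Fix a rational $b\in(0,1]$, put $s:=\lfloor bp\rfloor$, and let

$$\mathcal V:=\big\{v\in\{0,\pm s^{-1/2}\}^p:\ \|v\|=1\big\}.$$

The alternatives are $\Sigma_1=\Sigma$ and $\Sigma_2=\Sigma+\theta vv^T$, with $v\in\mathcal V$. They have the form used in the simulations of [11], except that the nonzero entries of $v$ have equal magnitude.

The strength of such an alternative is $\theta v^T\Sigma^{-1}v$. Its smallest value over $\mathcal V$ is $\theta\kappa(\Sigma)$, where

$$\kappa(\Sigma):=\min_{v\in\mathcal V}v^T\Sigma^{-1}v.$$

Let $\mathcal C$ be the class of $\Sigma$ for which there is a $v_\Sigma\in\mathcal V$ such that

$$v^T\Sigma^{-1}v\ge2\sqrt p\,\kappa(\Sigma)\qquad\text{for all }v\in\mathcal V\setminus\{\pm v_\Sigma\}.$$

For such $\Sigma$, the correlation makes all directions in $\mathcal V$ except one much easier to detect.

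Here a test *separates at* $\rho$ if it has level $\alpha$ under every Gaussian null and power at least $1-\beta$ whenever $\Sigma\in\mathcal C$, $v\in\mathcal V$ and $\theta\kappa(\Sigma)\ge\rho$. The regime is as follows.

(d) The integer $n=n(p)$ is computable in time polynomial in $p$, and $C_0p\le n\le p^{O(1)}$, where $C_0\ge1$ is a large constant depending on $\alpha,\beta$.

The reduction starts from the following problem, which we call SIGN. The input is an integer matrix $A$ with $s$ columns, at most $s$ rows, and entries in $[-3,3]$. It is promised that $Az=0$ has either no solution in $\{\pm1\}^s$ or exactly two, $\pm z^*$. The task is to decide which.

**Theorem 4.1.** *Assume* (d).

(i) *Some test using $3^pp^{O(1)}$ operations separates at $C/\sqrt n$, and no test separates at $c/\sqrt n$.*

(ii) *Roy's largest root test uses polynomially many operations and separates at $C\sqrt{p/n}$.*

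(iii) *Let $D=D(p)\in\{1,\dots,s\}$ be computable in polynomial time. If a test with running time $T$ separates at $g\sqrt{D/(32n)}$, then SIGN has a randomized algorithm with running time $(es/D)^{2D}(Tp)^{O(1)}$.*

**Corollary 4.1.** *Assume* (d). *If a polynomial time test separates at $C/\sqrt n$ for some constant $C$, then $\mathrm{NP}=\mathrm{RP}$. Under* (b), *there is a $c>0$, depending also on $b$, such that no test with running time $O(2^{cp})$ separates at $c\sqrt{p/n}$.*

**Remark 3.** Roy's test ignores the structure of $\mathcal V$. Under (b), it is nevertheless rate optimal on $\mathcal C$ among all tests running in time $O(2^{cp})$. The lower bound remains valid if $\Sigma$ is given to the test and the level is required only on $\mathcal C$. The matrices in its proof have condition number $p^{O(1)}$.

## 5. Computing the bootstrap critical value

The proof of Theorem 3.1 hides one noisy pair of coordinates among quiet pairs. When the diagonal is retained, the squares of the coordinates carry enough information to cluster all pairs quickly. This gives a positive result on calibration. Let $c_B(\alpha)$ now denote the critical value of [11] computed from all entries.

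**Proposition 5.1.** *Let $\alpha\le1/2$ and $0<\eta\le1/4$. For every data set, a randomized algorithm using $O(np^{1+2\eta})$ operations returns a number $\hat c$ that satisfies, with probability at least $0.99$,*

$$c_B(\alpha)\le\hat c\lesssim\eta^{-1/2}\Big\{c_B(\alpha)+\max_i(\hat\Sigma_1+\hat\Sigma_2)_{ii}\Big\}.$$

Thus the confidence region of [11] has a conservative version whose radius is computable in nearly linear time.

## 6. Discussion

The lower bounds are conditional, and they concern classes in which dependence makes the optimal test more powerful than a generic one. They say nothing about independent coordinates, and they do not replace the planted clique assumption in that setting.

Theorem 3.1 leaves two questions open. One is whether the rate $\sqrt{\log p/n}$, over all bounded distributions and with the diagonal included, can be attained in subquadratic time. The other is whether the separation in part (ii) can be attained, up to a constant, in subquadratic time on $\mathcal P_\sigma$.

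## 7. Some Useful Auxiliary Lemmas

The first lemma combines three known devices. They are the isolation argument of Valiant and Vazirani [23], the protocol of Aaronson and Wigderson [1] as used in [2], and the polynomial gadget of Karthik and Manurangsi [18].

**Lemma 7.1.** *Fix $C_1>0$ and $0<\eta<1$. From two lists of $N$ vectors in $\{0,1\}^{\lceil C_1\log N\rceil}$, one can construct, in randomized time $N^{1+\eta+o(1)}$, an integer $K\ge1$ and sets $E_1,\dots,E_p\subset\mathcal U$ with*

$$N\le p\le N^{1+\eta},\qquad|\mathcal U|\le\exp\{O((\log\log p)^3)\}.$$

*Each set is labelled by an input vector. If the lists contain an orthogonal pair, then with probability at least $N^{-\eta-o(1)}$ the following holds. One pair $i^*,j^*$ is labelled by an orthogonal pair and has $|E_{i^*}\cap E_{j^*}|=K$. Every other pair has $|E_i\cap E_j|\le K/L$.*

**Proof.** *Isolation.* Choose $\nu$ uniformly from $\{1,\dots,\lceil2\log_2N\rceil+2\}$. Give each vector an independent uniform tag $t\in\{0,1\}^\nu$. Append $(t,\mathbf 1-t)$ to the vectors of the first list and $(\mathbf 1-t,t)$ to those of the second. An orthogonal pair remains orthogonal exactly when its tags agree. These events are pairwise independent.

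If there are $M\ge1$ orthogonal pairs and $2M\le2^\nu<4M$, exactly one survives with probability at least $M2^{-\nu}(1-M2^{-\nu})\ge1/8$. So exactly one survives with probability of order at least $1/\log N$. Assume that this happens.

*A gap between the lists.* Take a prime $q$ between $(\log N)^{5/\eta}$ and twice this number, and put $\ell:=\lfloor\eta\log N/\log q\rfloor$. After padding with zeros, arrange each vector $a$ in $h=O(\log\log N)$ rows of length $\ell$. Let $a^1,\dots,a^h$ be the polynomials over $\mathbb F_q$, of degree less than $\ell$, that interpolate these rows at $1,\dots,\ell$. Since $h<q$, vectors $a,a'$ are orthogonal exactly when

$$\Psi_{aa'}:=\sum_{t=1}^ha^ta'^t$$

vanishes at $1,\dots,\ell$.

A *left item* is a pair $(a,\Psi)$, where $a$ is in the first list and $\Psi$ is a polynomial of degree at most $2\ell-2$ that vanishes at $1,\dots,\ell$. A *right item* is a vector $a'$ of the second list. There are $p=N(q^{\ell-1}+1)\le N^{1+\eta}$ items. Associate with them the following subsets of $\mathbb F_q\times\mathbb F_q^h$:

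$$E'_{(a,\Psi)}:=\Big\{(x,y):\sum_ta^t(x)y_t=\Psi(x)\Big\},\qquad E'_{a'}:=\big\{(x,a'^1(x),\dots,a'^h(x)):x\in\mathbb F_q\big\}.$$

These two sets share $q$ points if $\Psi=\Psi_{aa'}$, and at most $2\ell$ points otherwise. The first case occurs for exactly one pair of items, which we call $i^*,j^*$.

*A gap within the lists.* Put $k:=\lceil\log p/\log q\rceil$, and assign distinct polynomials $f_i$ of degree less than $k$ to the items. Let $f_0$ be a uniformly random monic polynomial of degree $2k$. Let $E''_i\subset\mathbb F_q^2$ be the graph of $f_i$ for a left item, and the graph of $f_i+f_0$ for a right item.

Two such sets on the same side share at most $k$ points, and two on opposite sides share at most $2k$. For $i^*,j^*$ the number is exactly $2k$ with probability

$$\binom q{2k}q^{-2k}\ge(2k)^{-2k}\ge N^{-\eta}.$$

The last inequality uses $2k\le\log N$ and $\log p\le2\log N$.

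*Combination.* Put

$$J:=\lceil\log_2(q^hL)\rceil,\qquad E_i:=E_i'\times(E_i'')^J,\qquad K:=q(2k)^J.$$

A pair on the same side shares at most $q^{h+1}k^J\le K/L$ points. A pair on opposite sides, other than $i^*,j^*$, shares at most $2\ell(2k)^J\le K/L$ points. The pair $i^*,j^*$ shares $K$ points on the event above. Finally, $|\mathcal U|=q^{h+1+2J}$ has the stated size. $\square$

The next lemma is a block version of the search for large Fourier coefficients due to Goldreich and Levin [14].

**Lemma 7.2.** *Let $\xi$ be an $n\times p$ array of independent uniform signs, let $R$ be independent of $\xi$, and let $\varphi(R,\xi)\in\{0,1\}$. Split the columns into $B\ge2$ groups, and let $0<w<1$. Using $O(B^2w^{-2}\log B)$ evaluations of $\varphi$, one can list at most $4/w$ pairs of groups so that the following holds with probability at least $0.9$.*

*Suppose columns $i,j$ lie in different groups. Suppose a function $\Lambda$ of $R$ and $(\xi_{ti}\xi_{tj})_{t\le n}$ satisfies $\mathbb E(\Lambda\mid R)=1$ and*

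$$\{\mathbb E\varphi(\Lambda-1)\}^2\ge w\,\mathbb E(\Lambda-1)^2>0.$$

*Then the pair of groups containing $i$ and $j$ is listed.*

**Proof.** Given $R$, expand $\varphi=\sum_H\hat\varphi_R(H)\prod_{(t,i)\in H}\xi_{ti}$ over the subsets $H$ of the array. For distinct groups $u,u'$, let $W_{uu'}$ be the sum of $\mathbb E\hat\varphi_R(H)^2$ over those $H$ that meet both groups and no other. By Parseval's identity, the $W_{uu'}$ sum to at most one.

The expansion of $\Lambda-1$ involves only sets $H=I\times\{i,j\}$ with $I$ nonempty. The Cauchy-Schwarz inequality therefore gives $W_{uu'}\ge w$ for the groups of $i$ and $j$.

For a collection $G$ of groups, let $V_G:=\mathbb E\varphi(R,\xi)\varphi(R,\xi')$, where $\xi'$ equals $\xi$ on $G$ and is drawn afresh elsewhere. This is the sum of $\mathbb E\hat\varphi_R(H)^2$ over the sets $H$ contained in $G$. Hence

$$W_{uu'}=V_{\{u,u'\}}-V_{\{u\}}-V_{\{u'\}}+V_\emptyset.$$

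By Hoeffding's inequality, the stated number of evaluations estimates every $W_{uu'}$ to within $w/4$, with probability at least $0.9$. List the pairs whose estimate is at least $w/2$, stopping at $4/w$ pairs. On the above event, each such pair has $W_{uu'}\ge w/4$, so none is omitted. $\square$

**Lemma 7.3.** *If SIGN has a randomized polynomial time algorithm, then $\mathrm{NP}=\mathrm{RP}$. Under* (b), *there is a $c_0>0$ such that SIGN has no randomized algorithm with running time $O(2^{c_0s})$.*

**Proof.** Take a 3-CNF formula with $k$ variables, $M$ clauses and at most one satisfying assignment. Represent its variables by signs, with a further sign $z_0$ standing for "true". For each clause, with literals $l_1,l_2,l_3$ (repeated if necessary), introduce two new signs $z',z''$ and the equation

$$l_1+l_2+l_3=2z_0+z'+2z''.$$

When $z_0=1$, this has one solution $(z',z'')$ if the clause is satisfied, and none otherwise. We obtain an instance of SIGN with $s=k+2M+1$.

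The first claim follows because 3-SAT with at most one solution is NP-hard under randomized reductions [23].

For the second claim we use two facts. Calabro et al. [10] proved that if 3-SAT with at most one solution is solvable in randomized time $O(2^{\epsilon k})$ for every $\epsilon>0$, then so is 3-SAT. Impagliazzo, Paturi and Zane [16] proved that a 3-CNF formula can be rewritten, in time $2^{\epsilon k}k^{O(1)}$, as an equivalent disjunction of at most $2^{\epsilon k}$ such formulas on the same variables, each with $O_\epsilon(k)$ clauses. Hence algorithms for SIGN with arbitrarily small $c_0$ would contradict (b). $\square$

The last lemma replaces the unknown alternative by a family that can be sampled. Let $A$ be an instance of SIGN, extended by zero columns to have $p$ columns. For $I\subset\{1,\dots,s\}$ with $|I|=D$, define $\Sigma_I$ by

$$\Sigma_I^{-1}:=\operatorname{diag}(\omega)+4p^2A^TA,\qquad\omega_i:=\begin{cases}s/D,&i\in I,\\p^{-2},&i\le s,\ i\notin I,\\4p^2,&i>s.\end{cases}$$

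For $y\in\{\pm1\}^I$, let $d_y$ equal $(\sqrt s/D)y$ on $I$ and zero elsewhere, and put $u_y:=\Sigma_Id_y$. Let $P_u$ be the joint law of the two centered Gaussian samples with $\Sigma_1=\Sigma_I$ and $\Sigma_2=\Sigma_I+\theta uu^T$.

**Lemma 7.4.** *Suppose $n\ge p$ and $0<\theta\le g\sqrt{D/(8n)}$.*

(i) *The total variation distance between $P_0$ and $2^{-D}\sum_yP_{u_y}$ is at most $g/4$.*

(ii) *Suppose $z^*$ solves the instance, and let $v^*$ be $z^*/\sqrt s$ extended by zeros. Then $\Sigma_I\in\mathcal C$ and $\kappa(\Sigma_I)\ge1$. For $y=z_I^*$, the total variation distance between $P_{v^*}$ and $P_{u_y}$ is at most $p^{-1/2}$.*

**Proof.** Write $\Sigma=\Sigma_I$, and note that $\Sigma\preceq\operatorname{diag}(\omega)^{-1}$. Put $a_y:=\Sigma^{-1/2}u_y$. Then

$$a_y^Ta_{y'}=y^TQy'/D,\qquad0\preceq Q:=(s/D)\Sigma_{II}\preceq\mathrm{Id}.$$

In particular, $\|a_y\|\le1$. Also $\theta\le1/2$, so a Gaussian integral gives

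$$\mathbb E_0\Big[\frac{dP_{u_y}}{dP_0}\frac{dP_{u_{y'}}}{dP_0}\Big]=\{1-\theta^2(a_y^Ta_{y'})^2\}^{-n/2}\le\exp\{n\theta^2(a_y^Ta_{y'})^2\}.$$

Let $y$ be uniform. Given $y'$, the variable $a_y^Ta_{y'}$ is sub-Gaussian with variance proxy $\|Qy'\|^2/D^2\le1/D$. Hence the chi-square divergence of the mixture from $P_0$ is at most

$$(1-2n\theta^2/D)^{-1/2}-1\le g^2/4.$$

Total variation is at most half its square root, which proves (i).

For (ii), $Av^*=0$ gives $1\le v^{*T}\Sigma^{-1}v^*\le2$. Any $v\in\mathcal V\setminus\{\pm v^*\}$ either has a nonzero coordinate beyond $s$, or satisfies $\|Av\|^2\ge1/s$. In both cases $v^T\Sigma^{-1}v\ge4p^2/s\ge4p$. Thus $\Sigma\in\mathcal C$ and $\kappa(\Sigma)\ge1$.

Let $y=z^*_I$, and let $v'$ be $v^*$ with its coordinates in $I$ set to zero. Then $\Sigma^{-1}v^*=d_y+p^{-2}v'$. So $a^*:=\Sigma^{-1/2}v^*$ satisfies

$$\|a^*-a_y\|^2=p^{-4}v'^T\Sigma v'\le p^{-2}.$$

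If $\Gamma,\Gamma'\succeq\mathrm{Id}$, the Kullback-Leibler divergence between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ is at most $\|\Gamma-\Gamma'\|_F^2/2$. After whitening, the divergence between $P_{v^*}$ and $P_{u_y}$ is therefore at most

$$\frac{n\theta^2}2(\|a^*\|+\|a_y\|)^2\|a^*-a_y\|^2\le\frac{4n\theta^2}{p^2}\le\frac1{2p}.$$

Pinsker's inequality completes the proof. $\square$

## 8. Appendix

**Proof of Theorem 3.1.** *Upper bound in* (i). For either sample, Hoeffding's inequality gives $\max_i|\bar X_i-\mu_i|^2\lesssim L/n$ with probability tending to one. On this event, each entry of the sample covariance matrix differs from the sample mean of $Z_{ij}$ by $O(L/n)$.

Apply Chebyshev's inequality to the exceptional pair. Apply Bernstein's inequality and a union bound to the other pairs. With probability at least $1-\min(\alpha,\beta)$, both samples then satisfy

$$\|\hat\Sigma-\Sigma\|_{\rm off}\lesssim\sigma/\sqrt n+L/n\le2\sigma/\sqrt n.$$

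This proves the upper bound.

For Remark 1, the conditional variance of bootstrap entry $(i,j)$ is bounded by a constant times the sum, over the two samples, of $n^{-1}\sum_t(X_{ti}-\bar X_i)^2(X_{tj}-\bar X_j)^2$. By the same inequalities, this average is $O(\mathbb EZ_{ij}^2+L/n)$ uniformly in $i<j$, with probability tending to one. Since $L/n\le\sigma^2/L$, a Gaussian union bound gives $c_B(\alpha)\lesssim\sigma$.

*A null and an alternative.* Take sets $E_1,\dots,E_p\subset\mathcal U$ as in Lemma 7.1. Draw a random state $\zeta$ as follows. It equals each $u\in\mathcal U$ with probability $\sigma^2/(2K)$. It is "full" with probability $\sigma^2/(2L)$, and "empty" otherwise. By (c), these probabilities are valid.

Call coordinate $i$ active if $\zeta\in E_i$ or $\zeta$ is full. Let $X_i$ be an independent uniform sign if $i$ is active, and zero otherwise. Denote the law of $X$ by $F_0$. It has mean zero and diagonal covariance matrix, and

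$$\mathbb EZ_{ij}^2=\frac{\sigma^2|E_i\cap E_j|}{2K}+\frac{\sigma^2}{2L}.$$

On the good event of Lemma 7.1, $F_0\in\mathcal P_\sigma$ and $\pi:=\mathbb EZ_{i^*j^*}^2\in[\sigma^2/2,\sigma^2]$.

For $0<\varepsilon\le\sigma^2/2$, define $F_*$ by

$$\frac{dF_*}{dF_0}(x):=1+\frac\varepsilon\pi\,x_{i^*}x_{j^*}.$$

By the symmetry of the signs, this change preserves the means and every $\mathbb EZ_{ij}^2$. It changes only the covariance of the pair $i^*,j^*$, which becomes $\varepsilon$. Hence $F_*\in\mathcal P_\sigma$. The likelihood ratio $\Lambda$ of $(F_0,F_*)$ with respect to $(F_0,F_0)$ satisfies

$$\mathbb E_0(\Lambda-1)^2=(1+\varepsilon^2/\pi)^n-1\le\exp(2n\varepsilon^2/\sigma^2)-1.\tag{8.1}$$

A test $\varphi$ that separates at $\varepsilon$ must have

$$\mathbb E_0\varphi(\Lambda-1)\ge g.\tag{8.2}$$

For $\varepsilon=c\sigma/\sqrt n$ with $c$ small, (8.1) and (8.2) contradict the Cauchy-Schwarz inequality. Taking $K=1$, $E_1=E_2=\mathcal U=\{1\}$ and all other sets empty gives the lower bound in (i).

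*Proof of* (ii). Suppose $\varphi$ runs in time $O(p^{2-\delta})$ and separates at $\varepsilon=(\sigma/4)\sqrt{\delta\log p/n}$. By (c), $\varepsilon\le\sigma^2/2$. Given an instance of the problem in (a), apply Lemma 7.1 with $\eta=\delta/48$ and form $F_0$. This law can be sampled without knowing $i^*,j^*$.

Under $(F_0,F_0)$, write $\varphi=\varphi(R,\xi)$. Here $\xi$ contains the signs used for the second sample. The variable $R$ contains the first sample, the states $\zeta$ of the second sample, and the random bits of the test. On the good event, (8.1) and (8.2) show that $\Lambda$ meets the condition of Lemma 7.2 with

$$w:=g^2p^{-\delta/8}.$$

Apply that lemma with $B:=\lceil p^{\delta/8}\rceil$ groups of nearly equal size. Then inspect every pair of coordinates that lies within one group or within a listed pair of groups. Answer "yes" if the labels of some inspected pair are orthogonal vectors from different lists.

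There are no false positives. On the good event, $i^*,j^*$ is inspected with probability at least $0.9$.

The procedure makes $p^{\delta/2+o(1)}$ evaluations of $\varphi$. Each takes time $p^{2-\delta+o(1)}$, including the sampling. The number of inspected pairs is

$$O\big(p^2/B+p^2/(wB^2)\big)=O(p^{2-\delta/8}).$$

Repeating the whole procedure $N^{\eta+o(1)}$ times finds an orthogonal pair, if one exists, with probability at least $2/3$. The total time is

$$N^{(1+\eta)(2-\delta/8)+\eta+o(1)}\le N^{2-\delta/16+o(1)}.$$

The exponent does not depend on $C_1$, which contradicts (a). $\square$

**Proof of Theorem 4.1.** *Proof of* (ii). For a Gaussian sample with $n\ge C_0p$, the standard covariance bound [24] gives

$$(1-\tau)\Sigma\preceq\hat\Sigma\preceq(1+\tau)\Sigma,\qquad\tau:=C\sqrt{p/n}\le1/4,$$

with probability at least $1-\min(\alpha,\beta)/4$. The same holds for half of the sample. Note that $(1+\tau)/(1-\tau)\le1+3\tau$.

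Reject when the largest eigenvalue of $\hat\Sigma_1^{-1}\hat\Sigma_2$ exceeds $1+3\tau$. This test has level $\alpha/2$. Under an alternative, the eigenvalue is at least $(1+\theta v^T\Sigma^{-1}v)/(1+3\tau)$ on the above events. So the test has power at least $1-\beta$ whenever

$$\theta v^T\Sigma^{-1}v\ge9\tau.\tag{8.3}$$

This proves (ii).

*Proof of* (i). Let $\tilde\Sigma$ be the sample covariance matrix of half of the first sample. Find a minimizer $\hat v$ of $v^T\tilde\Sigma^{-1}v$ over $\mathcal V$ by enumeration. Project the remaining observations on $u:=\tilde\Sigma^{-1}\hat v$, and apply the one-sided $F$ test for two variances at level $\alpha/2$. Reject if this test or Roy's test rejects. The level is at most $\alpha$.

Suppose $\theta\kappa(\Sigma)\ge C'/\sqrt n$, with $C'$ large. If $v\ne\pm v_\Sigma$, then (8.3) holds by the definition of $\mathcal C$.

If $v=\pm v_\Sigma$, consider the event $\frac34\Sigma\preceq\tilde\Sigma\preceq\frac54\Sigma$. On it, $\hat v=\pm v_\Sigma$, and the ratio of the two projected variances is

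$$1+\theta\frac{(u^Tv)^2}{u^T\Sigma u}\ge1+\tfrac34\theta\,v^T\tilde\Sigma^{-1}v\ge1+\tfrac35\theta\kappa(\Sigma).$$

The $F$ test detects this ratio with probability at least $1-\beta/2$.

Conversely, the alternative with $v=v_\Sigma$ and $\theta\kappa(\Sigma)=\rho$ has Kullback-Leibler divergence at most $n\rho^2/4$ from the null. By Pinsker's inequality, no test separates at $c/\sqrt n$ for small $c$.

*Proof of* (iii). Let $A$ be an instance of SIGN with $s$ columns, and choose $p$ with $\lfloor bp\rfloor=s$. Take a rational $\theta$ with

$$g\sqrt{D/(32n)}\le\theta\le g\sqrt{D/(8n)}.$$

For each $I\subset\{1,\dots,s\}$ of size $D$ and each $y\in\{\pm1\}^I$, let $\gamma_I(y)$ be the rejection probability of the test under $P_{u_y}$. The covariance matrices of this law are rational, with polynomially many digits, and the test reads at most $T$ digits of any observation. So one run can be simulated, up to a negligible error, in time $(Tp)^{O(1)}$.

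With $O(p)$ runs for each $(I,y)$, all the $\gamma_I(y)$ are estimated to within $g/8$, with probability at least $2/3$. Let $y_I$ minimize the estimate for the set $I$.

Suppose the instance has a solution $z^*$. By Lemma 7.4(i), the average of $\gamma_I(y)$ over $y$ is at most $\alpha+g/4$. Hence $\gamma_I(y_I)\le\alpha+g/2$. By Lemma 7.4(ii), $P_{v^*}$ is an alternative against which the test has power at least $1-\beta$. Therefore

$$\gamma_I(z_I^*)\ge1-\beta-p^{-1/2}>\alpha+g/2.$$

It follows that $z_I^*\ne y_I$ for every $I$.

We finish by the pattern elimination argument of Beigel, Kummer and Stephan [5]. For $j\le s$, let

$$\mathcal Z_j:=\big\{z\in\{\pm1\}^j:\ z_I\ne y_I\text{ for all }I\subset\{1,\dots,j\}\text{ with }|I|=D\big\}.$$

This family shatters no set of size $D$. By Sauer's lemma [21],

$$|\mathcal Z_j|\le\sum_{i<D}\binom ji\le(es/D)^D.$$

Construct $\mathcal Z_{j+1}$ by extending each member of $\mathcal Z_j$ in both ways and checking the conditions. Finally, answer "yes" if $Az=0$ for some $z\in\mathcal Z_s$.

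There are no false positives, and $z^*\in\mathcal Z_s$ whenever the estimates are accurate. Both $\binom sD$ and $2^D$ are at most $(es/D)^D$. So the total time is $(es/D)^{2D}(Tp)^{O(1)}$. $\square$

**Proof of Corollary 4.1.** For the first claim, apply Theorem 4.1(iii) with a constant $D\ge32C^2/g^2$, and then Lemma 7.3.

For the second, take $D=\lceil\epsilon s\rceil$, with $\epsilon>0$ so small that $(es/D)^{2D}\le2^{c_0s/2}$ for large $s$. Suppose a test runs in time $O(2^{cp})$ and separates at $c\sqrt{p/n}$. If $c$ is small enough, it also separates at $g\sqrt{D/(32n)}$, and Theorem 4.1(iii) solves SIGN in time $O(2^{c_0s})$. This contradicts Lemma 7.3. $\square$

**Proof of Proposition 5.1.** Center each sample, and let $x_i\in\mathbb R^{2n}$ contain all the values of coordinate $i$. Products of vectors are taken entrywise. Put $\langle z,z'\rangle:=z^Tz'/n$ and $|z|^2:=\langle z,z\rangle$.

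Up to the factor $n/\{2(n-1)\}$, the bootstrap entries of [11] have the joint law of

$$G_{ij}:=n^{-1/2}e^T\Pi(x_ix_j),$$

where $e$ is standard normal and $\Pi$ subtracts the two sample means. Let $w:=\mathbb E\max|G_{ij}|$. The median and the mean of a norm of a centered Gaussian vector are comparable. With Markov's inequality, this gives $w\lesssim c_B(\alpha)\lesssim w$. If $\Pi$ is omitted, the expected maximum $w'$ satisfies

$$w'\lesssim w+\max_i(\hat\Sigma_1+\hat\Sigma_2)_{ii}.$$

Put $k:=\lceil p^\eta\rceil$. Use farthest point traversal (Gonzalez [15]) to split $\{x_i^2\}_{i\le p}$ into at most $k$ clusters. Let $c(i)$ be the index of the center nearest to $x_i^2$. For each center $c$, split the row $\{x_cx_i\}_{i\le p}$ in the same way.

Let $r$ be the largest covering radius obtained. If $r>0$, one of these families contains $k+1$ points at mutual distance at least $r$. Sudakov's inequality [24] then gives

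$$r\lesssim w'/\sqrt{\eta\log p}.$$

Call $(i,j)$ and $(i',j')$ equivalent if the following hold. First, $c(i)=c(i')$ and $c(j)=c(j')$. Second, in each of the rows $c(i)$ and $c(j)$, the indices $i,i'$ share a cluster, and so do $j,j'$. There are at most $k^6$ classes.

For equivalent pairs, put $u:=x_i-x_{i'}$. Since $u^2\le2x_i^2+2x_{i'}^2$,

$$|u^2|^2\le4|ux_{c(i)}|^2+4r|u^2|\le16r^2+4r|u^2|.$$

Thus $|u^2|\le7r$, and

$$|ux_j|^2=\langle u^2,x_j^2\rangle\le|ux_{c(j)}|^2+r|u^2|\le11r^2.$$

The same bound holds for $|(x_j-x_{j'})x_{i'}|^2$. Hence $|x_ix_j-x_{i'}x_{j'}|\le7r$.

Let $w_0\le w$ be the expected maximum of $|G_{ij}|$ over one representative from each class. A Gaussian union bound gives $w\le w_0+Cr\sqrt{\log p}$. The variance of the maximum over the representatives is $O(w_0^2)$. So a constant number of draws estimates $w_0$ within a factor of two, with probability at least $0.99$.

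Let $\hat c$ be a suitable constant times the sum of this estimate and $r\sqrt{\log p}$. It satisfies both inequalities of the proposition.

The traversals take $O(npk^2)$ operations. For each ordered pair of centers $(c,c')$, record one index $i$ with $c(i)=c$ for each pair of cluster labels that occurs in rows $c$ and $c'$. Combining the records for $(c,c')$ and $(c',c)$ gives the representatives in $O(pk+k^6)$ operations. The draws take $O(nk^6)$ operations. Since $\eta\le1/4$, the total is $O(np^{1+2\eta})$. $\square$
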